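\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumitem}

\newcommand*{\real}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\title{Decoupling Precedence Relation Systems:\\
Polylogarithmic Approximation of Fixed Min-Plus Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system of precedence relations $x_i-x_j\le c_{ij}$ can sometimes be rewritten so that its variables interact only through a few auxiliary variables. Finding such a description amounts to factoring a matrix over the min-plus semiring, which is NP-hard even for a fixed inner dimension $k\ge8$. This paper shows that for every fixed $k$ a polylogarithmic inner dimension can be attained in polynomial time. Given a matrix with $n$ rows and columns and min-plus (Barvinok) rank at most $k$, a deterministic algorithm finds an exact factorization of inner dimension $k^{O(k^2)}(\log n)^{9k}$ in $k^{O(k)}n^{O(1)}$ arithmetic operations, whatever the magnitude of the entries. Consequently, if a fixed number of variables can separate two given parts of a feasible precedence relation system, or can decouple all of its variables, then polylogarithmically many that do so can be found in polynomial time. For fixed $k$ the algorithm also embeds any finite subset of $\ell_\infty^k$, given only by its distances, isometrically into $\ell_\infty$ of polylogarithmic dimension. It further solves the traveling salesman problem for matrices of fixed Barvinok rank in quasi-polynomial time, without being given a factorization.
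\end{abstract}

\section{Introduction}

\subsection{Statement of problem}
A precedence relation system $G=(V,E,c)$ has real variables indexed by $V$ and consists of the inequalities
\[
x_i-x_j\le c_{ij},\qquad (i,j)\in E.
\]
It is identified with the edge weighted directed graph on $V$. All systems in this paper are assumed to be feasible.

Sou \cite{Sou} described all equivalent systems on the same variables that have the fewest relations, generalizing transitive reduction \cite{AGU}. One purpose was to speed up a dynamic programming method whose cost is exponential in the size of a feedback vertex set of the undirected graph of the system. As long as the variables stay the same, there may be nothing to gain. For example, none of the relations $x_u\le x_v$, $(u,v)\in L\times R$, is redundant when $L$ and $R$ are disjoint. Yet one new variable $y$, with $x_u\le y\le x_v$, turns this complete bipartite graph into a star. We therefore allow new variables.

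\begin{definition}[Extension]
A system $G'=(V',E',c')$ with $V'\supseteq V$ is an extension of $G$ if the solutions of $G$ are exactly the restrictions to $V$ of the solutions of $G'$. The variables in $V'\setminus V$ are called dummy variables.
\end{definition}

{\bf The first problem -- minimum interface problem:} we are given $G$ and a partition $V=L\cup R$. An \emph{interface} is a set of nodes of an extension that meets every undirected path between $L$ and $R$. We seek an extension with a smallest interface.

{\bf The second problem -- minimum hub set problem:} a \emph{hub set} is a set of nodes of an extension that meets every edge. We seek an extension with a smallest hub set.

Once values are fixed for an interface, the two sides can be scheduled independently. Once they are fixed for a hub set, every other variable ranges over an interval of its own. In particular, a hub set is a feedback vertex set.

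\subsection{Main contributions and previous works}
Both problems reduce to writing a matrix $C$ in the form
\begin{equation}\label{eqn:fact}
C_{uv}=\min_{1\le w\le r}\,(a^w_u+b^w_v)\qquad\text{for all }u,v.
\end{equation}
We call this a \emph{factorization of size $r$}. The least possible size is the min-plus rank, also known as the Barvinok rank or tropical factor rank \cite{DSS}. Throughout, ``rank'' has this meaning, and $k,n\ge2$. The contributions are as follows.
\begin{enumerate}
\item Given a matrix of rank at most $k$ with $n$ rows and columns in total, we compute a factorization of size
\[
F(k,n)=k^{O(k^2)}(\log n)^{9k}
\]
in $k^{O(k)}n^{O(1)}$ arithmetic operations (Theorem~\ref{thm:main}). The entries may be arbitrary reals or $+\infty$, and every entry is reproduced exactly.
\item If the finite entries are integers of absolute value at most $M$, a simpler algorithm gives size $k^{O(k^2)}(\log 2M)^{k-1}$. Its running time is polynomial even when $k$ is part of the input (Theorem~\ref{thm:integer}).
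\item If a system on $n$ variables has an interface or a hub set of size $k$, we find one of size $2F(k,n)$ or $O(F(k,n)\log n)$, respectively (Theorem~\ref{thm:systems}). The same theorem gives an extension of treewidth $O(F(k,n)\log n)$, provided that a tree of partitions with interfaces of size at most $k$ is supplied.
\end{enumerate}

The complexity of recognizing matrices of fixed rank was a question of Barvinok. Shitov \cite{Shitov} answered it by proving NP-hardness for every fixed $k\ge8$. The weights are responsible for this. A matrix of rank $k$ with entries in $\{0,\infty\}$ has at most $2^k$ distinct rows and columns, so that case is easy for fixed $k$. Thus the close analogy between weighted and unweighted systems found in \cite{Sou} ends when dummy variables are admitted. For unbounded $k$, the $\{0,\infty\}$ case is the biclique cover problem, which is NP-hard to approximate within $n^{1-\varepsilon}$ \cite{CHHK}. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees size $(k\log n)^{O(1)}$ for all $k$. Heuristics for inexact factorization have been developed, e.g., in \cite{KM}. We know of no earlier polynomial-time algorithm that guarantees an exact factorization of size $o(n)$ for every fixed $k$.

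The algorithm rests on one observation. An unknown factorization places the rows and columns at points of a normed space of dimension less than $k$. The points are hard to find, but their distances can be read off the matrix. Between two small clusters that are far apart, one of the $k$ unknown terms is never needed, and this allows an induction on $k$. The distance formula is a form of the duality between tropical row and column spaces \cite{CGQ,DS,HK}. The clustering follows the ideas of well-separated and semi-separated pair decompositions \cite{CK,AH}, and we also use ball growing \cite{Awerbuch} and interval trees. What is added here are the two rules for merging terms that were computed independently (Lemmas~\ref{lem:distant} and~\ref{lem:nested}), and an induction that makes progress without knowing which term has dropped out (Lemma~\ref{lem:far}).

\subsection{Application motivations}
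A scheduling method that enumerates the values of a separating set of variables is exponential in the size of that set. When a constant-size interface or hub set exists but is not visible in the given relations, Theorem~\ref{thm:systems} makes this exponent polylogarithmic.

Two further applications do not involve scheduling. First, Barvinok rank arose because the traveling salesman problem is easy when a factorization of fixed size is known (see \cite{BJWW,DSS}). Corollary~\ref{cor:tsp} removes the need to know it, at quasi-polynomial cost. Second, it is NP-hard to decide whether a finite metric embeds isometrically into $\ell_\infty^3$ \cite{Edmonds}. Metrics of bounded doubling dimension embed into $\ell_\infty$ of dimension $O(\log n)$ with any fixed distortion $1+\varepsilon$ \cite{Neiman}. For subsets of a fixed polyhedral normed space, Corollary~\ref{cor:embedding} finds an embedding of polylogarithmic dimension with no distortion.

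\subsection{Organization}
Section~\ref{sec:matrix} translates the two problems into matrix terms. Section~\ref{sec:integer} introduces the metric and treats integer matrices. Section~\ref{sec:real} removes the dependence on the magnitude of the entries. Section~\ref{sec:consequences} returns to precedence relation systems and gives the other applications. Open questions are stated in Section~\ref{sec:conclusion}.

\section{Matrix interpretation of the main problems}\label{sec:matrix}

\subsection{Compatible sets and supplementary results}
Let $C$ have row set $U$, column set $W$ and entries in $\real\cup\{+\infty\}$. The sets $U$ and $W$ are regarded as disjoint. Pairs $(u,v)\in U\times W$ are also called entries, and a \emph{block} is a nonempty set $A\times B\subseteq U\times W$, or the corresponding submatrix.

\begin{definition}[Majorant, compatible set]
A majorant of $C$ is a pair of vectors $(a,b)$ with values in $\real\cup\{+\infty\}$ such that $a_u+b_v\ge C_{uv}$ for all $u,v$. It is \emph{tight} at a finite entry if equality holds there. A set of finite entries is \emph{compatible} if one majorant is tight at all of them.
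\end{definition}

A factorization of size $r$ is thus the same as a cover of the finite entries by $r$ compatible sets. A subset of a block is compatible in the block if and only if it is compatible in $C$, since a majorant can be extended by $+\infty$. Adding constants to rows or columns does not affect compatibility. The conditions on $a$ and $-b$ are themselves precedence relations. Hence a shortest path computation decides whether a set is compatible and, if so, finds a majorant for it.

\begin{lemma}\label{lem:glue}
Let $D_1,\ldots,D_m$ be sets of entries. Let $a^i$ and $b^i$ be real functions on the rows and on the columns occurring in $D_i$. Suppose that $a^i_u+b^j_v\ge C_{uv}$ whenever the left side is defined, with equality if $i=j$ and $(u,v)\in D_i$. Then $\bigcup_iD_i$ is compatible.
\end{lemma}
\begin{proof}
Put $a_u=\min_ia^i_u$ and $b_v=\min_jb^j_v$, an empty minimum being $+\infty$. This is a majorant. On $D_i$ we have $a_u+b_v\le a^i_u+b^i_v=C_{uv}$.
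\end{proof}

\begin{lemma}\label{lem:finite}
If $\rank C\le k$, then the finite entries of $C$ can be partitioned in polynomial time into at most $2^k$ blocks.
\end{lemma}
\begin{proof}
In \eqref{eqn:fact}, the set of columns at which row $u$ is finite is determined by $\{w: a^w_u<\infty\}$. So at most $2^k$ such sets occur. Group the rows accordingly.
\end{proof}

\subsection{Matrix representation of extensions}
For a system $G$, let $d_{uv}$ be the minimum weight of a path from $u$ to $v$, or $+\infty$ if there is none. It is standard (see \cite[Lemma~2]{Sou}) that
\begin{equation}\label{eqn:sup}
d_{uv}=\sup\{x_u-x_v : x\text{ is a solution of }G\}.
\end{equation}
In particular, $G$ is equivalent to the system of all relations $x_u-x_v\le d_{uv}$ with $u\ne v$. Write $d[L,R]$ for the submatrix of $d$ with rows $L$ and columns $R$.

\begin{lemma}\label{lem:translate}
Let $L,R\subseteq V$ be disjoint.
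\begin{enumerate}[label=(\alph*)]
\item If a set $Z$ meets every directed path from $L$ to $R$ in some extension of $G$, then $\rank d[L,R]\le|Z|$.
\item From a factorization of $d[L,R]$ of size $r$ one obtains a system with $r$ dummy variables that extends the system $x_u-x_v\le d_{uv}$, $(u,v)\in L\times R$. Each of its relations joins a dummy variable to a variable in $L\cup R$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $d'$ denote the minimum path weights of the extension. By \eqref{eqn:sup}, $d'=d$ on $V\times V$. Hence $d_{uv}=\min_{w\in Z}(d'_{uw}+d'_{wv})$ on $L\times R$.

(b) For each $w$ introduce $y_w$ and the relations $x_u-y_w\le a^w_u$ and $y_w-x_v\le b^w_v$, omitting those with infinite right side. A value of $y_w$ exists if and only if $x_u-x_v\le a^w_u+b^w_v$ on $L\times R$. Now take the minimum over $w$.
\end{proof}

If all edges of $G$ go from $L$ to $R$, the minimum size of an interface therefore equals $\rank d[L,R]$. So the first problem contains the computation of the rank.

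\section{Factorization of integer matrices}\label{sec:integer}
Lemma~\ref{lem:finite} allows us to work with finite matrices.

\begin{assumption}\label{asm:rank}
In the definitions and lemmas of Sections~\ref{sec:integer} and~\ref{sec:real}, the matrix $C$ is finite and has rank at most $k$, and $X=U\cup W$ has at most $n$ elements.
\end{assumption}

The assumption is inherited by every block. Under it, majorants can be taken finite.

\subsection{A computable metric on rows and columns}
Call a majorant \emph{saturated} if
\begin{equation}\label{eqn:saturated}
a_u=\max_v\,(C_{uv}-b_v)\quad\text{and}\quad b_v=\max_u\,(C_{uv}-a_u)\qquad\text{for all }u,v.
\end{equation}
Any finite majorant becomes saturated if we redefine $a$ by the first formula and then $b$ by the second. No value increases in this process, so tight entries remain tight.

Take any factorization with $j\le k$ saturated majorants, and define points of $\real^j$ by
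\[
z_u=(a^1_u,\ldots,a^j_u)\quad(u\in U),\qquad z_v=(-b^1_v,\ldots,-b^j_v)\quad(v\in W).
\]
These points are used only in the analysis. For a vector $z$, let $\min z$ and $\max z$ be its smallest and largest coordinates, and let $\|z\|=\max z-\min z$. This is a norm on the quotient of $\real^j$ by the constant vectors.

The following quantities depend on $C$ alone.

\begin{definition}[Metric of a matrix]
For $u\in U$ and $v\in W$ define $\phi_u,\phi_v\in\real^W$ by
\[
\phi_u(v')=C_{uv'},\qquad \phi_v(v')=\min_{u'\in U}\,(C_{u'v'}-C_{u'v}).
\]
For $x,y\in X$ put $g(x,y)=\min(\phi_x-\phi_y)$ and $\rho(x,y)=\|\phi_x-\phi_y\|$. The \emph{length} of an entry $(u,v)$ is $\rho(u,v)$.
\end{definition}

Distinct elements may be at distance zero, which causes no difficulty.

\begin{lemma}\label{lem:metric}
For every saturated factorization and all $x,y\in X$,
\[
g(x,y)=\min(z_x-z_y)\qquad\text{and}\qquad\rho(x,y)=\|z_x-z_y\|.
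\]
In particular $g(u,v)=C_{uv}$ for $u\in U$ and $v\in W$.
\end{lemma}
\begin{proof}
Define $\Phi:\real^j\to\real^W$ and $\Psi:\real^W\to\real^j$ by
\[
\Phi(z)(v)=\min(z-z_v),\qquad \Psi(f)=\max_{v\in W}\,(f(v)+z_v),
\]
where the maximum is coordinatewise and a scalar is added to every coordinate. Both maps are monotone and commute with adding a constant. Also, $\Phi$ commutes with coordinatewise minima.

Equation \eqref{eqn:fact} says $\Phi(z_u)=\phi_u$. The second formula in \eqref{eqn:saturated} says $z_v=\min_u(z_u-C_{uv})$, so $\Phi(z_v)=\min_u(\phi_u-C_{uv})=\phi_v$. The first formula says $\Psi(\phi_u)=z_u$. Finally,
\[
\Psi(\phi_v)=\max_{v'}\big(\min(z_v-z_{v'})+z_{v'}\big)=z_v,
\]
because each term is at most $z_v$ and the term $v'=v$ equals $z_v$.

Hence, for every real $t$, we have $z_x\ge z_y+t$ if and only if $\phi_x\ge\phi_y+t$. This proves the formula for $g$. The formula for $\rho$ follows from $\rho(x,y)=-g(x,y)-g(y,x)$.
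\end{proof}

We record three consequences.
\begin{itemize}
\item At an entry of length zero, every majorant of a saturated factorization is tight. So these entries form one compatible set.
\item Transposing $C$ replaces each $z_x$ by $-z_x$. It exchanges the arguments of $g$ and leaves $\rho$ unchanged.
\item By the usual volume comparison in a normed space of dimension at most $k$,
\begin{equation}\label{eqn:packing}
\begin{array}{l}
\text{a ball of radius $R$ contains at most $(1+2R/r)^k$ elements of $X$}\\
\text{whose pairwise distances exceed $r$.}
\end{array}
\end{equation}
\end{itemize}

An \emph{$r$-clustering} of a set is obtained as follows. Choose greedily a maximal subset of \emph{representatives} with pairwise distances greater than $r$, and assign every element to a representative within distance $r$. Each cluster has diameter at most $2r$.

\subsection{Decomposition at a single scale}
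Compatible sets that are far apart can share a majorant. This holds even if they have nothing to do with the unknown optimal factorization.

\begin{lemma}\label{lem:distant}
Let $D_1,\ldots,D_m$ be compatible sets and let $o_1,\ldots,o_m\in X$. Suppose that
\[
\rho(u,v)\ge k\,\big(\rho(u,o_i)+\rho(v,o_{i'})\big)
\]
whenever $i\ne i'$, $u$ is a row occurring in $D_i$, and $v$ is a column occurring in $D_{i'}$. Then $\bigcup_iD_i$ is compatible.
\end{lemma}
\begin{proof}
Let $\bar z_x$ be the average of the coordinates of $z_x$. A vector $z$ with at most $k$ coordinates and average zero satisfies $-\|z\|\le\min z\le-\|z\|/k$. By Lemma~\ref{lem:metric},
\begin{equation}\label{eqn:sandwich}
\bar z_x-\bar z_y-\rho(x,y)\;\le\; g(x,y)\;\le\;\bar z_x-\bar z_y-\rho(x,y)/k.
\end{equation}

Take a majorant $(a,b)$ that is tight on $D_i$, and put $f_i(x)=\max_v(g(x,v)-b_v)$ for $x\in X$. Since $g(x,v)\ge g(x,y)+g(y,v)$, we have
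\[
f_i(x)-f_i(y)\ge g(x,y)\qquad\text{for all }x,y\in X.
\]
Equality holds on $D_i$, because $f_i(u)\le a_u$ and $f_i(v)\ge-b_v$. Add a constant to $f_i$ so that $f_i(o_i)=\bar z_{o_i}$. The first inequality in \eqref{eqn:sandwich}, applied to $(x,o_i)$ and to $(o_i,x)$, then gives $|f_i(x)-\bar z_x|\le\rho(x,o_i)$.

For $i,i',u,v$ as in the statement it follows that
\[
f_i(u)-f_{i'}(v)\ge\bar z_u-\bar z_v-\rho(u,v)/k\ge C_{uv}.
\]
Apply Lemma~\ref{lem:glue} with $a^i=f_i$ and $b^i=-f_i$.
\end{proof}

Put $\Gamma=(30k+61)^{2k}$.

\begin{lemma}\label{lem:scale}
Let $\ell>0$ and let $D$ be a set of entries with lengths in $[\ell,2\ell)$. In polynomial time one can find pairwise disjoint blocks that cover $D$, and color them with at most $\Gamma$ colors, so that:
\begin{enumerate}[label=(\alph*)]
\item for every saturated factorization and every block, some majorant of the factorization is tight nowhere in the block;
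\item if one compatible subset is taken from each block of a given color, then their union is compatible.
\end{enumerate}
\end{lemma}
\begin{proof}
Take an $(\ell/5)$-clustering of $X$. Consider the blocks formed by the rows of one cluster and the columns of one cluster, and keep those that meet $D$. In each of them fix an entry $(u_0,v_0)\in D$, and call $u_0$ the center of the block.

Let $w$ and $w'$ be coordinates at which $z_{u_0}-z_{v_0}$ is largest and smallest. Their values differ by at least $\ell$. For any $(u,v)$ in the block, $z_u-z_v$ differs from $z_{u_0}-z_{v_0}$ by a vector of norm at most $4\ell/5$. So coordinate $w$ of $z_u-z_v$ is strictly larger than coordinate $w'$, and majorant $w$ is not tight at $(u,v)$. This proves (a).

Call two blocks adjacent if their centers are at distance less than $3(k+1)\ell$. Both representatives of a block adjacent to a given one lie within $3(k+2)\ell$ of the given center. By \eqref{eqn:packing} there are at most $\Gamma$ such blocks, counting the given one. A greedy coloring therefore uses at most $\Gamma$ colors.

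The rows of a block lie within $2\ell/5$ of its center, and its columns lie within $12\ell/5$. These bounds add up to less than $3\ell$. Hence a row and a column from different blocks of the same color are at distance at least $3k\ell$. Lemma~\ref{lem:distant} gives (b).
\end{proof}

\subsection{Computation for integer matrices}
To \emph{merge} several lists of sets means to form the list whose $i$th member is the union of their $i$th members. Shorter lists are padded with empty sets.

\begin{theorem}\label{thm:integer}
Let $C$ be a matrix of rank at most $k$ whose finite entries are integers in $[-M,M]$, where $M\ge1$. Given $C$ and $k$, one can compute a factorization of size $k^{O(k^2)}(\log 2M)^{k-1}$ in time polynomial in $k$ and the size of $C$.
\end{theorem}
\begin{proof}
At the cost of a factor $2^k$ we may assume that $C$ is finite. All lengths are integers in $[0,6M]$, so the positive ones lie in $s=\lfloor\log_2 6M\rfloor+1$ intervals $[2^i,2^{i+1})$. We show by induction on $j\le k$ that a block of rank at most $j$ can be covered by $(1+s\Gamma)^{j-1}$ compatible sets. For $j=1$ the whole block is compatible.

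For $j>1$, compute the metric of the block, regarded as a matrix in its own right. The entries of length zero form one compatible set. Apply Lemma~\ref{lem:scale} to each of the $s$ intervals of lengths. By part (a), the new blocks have rank at most $j-1$ and can be covered recursively. By part (b), the lists obtained for blocks with the same interval and the same color can be merged. The number of sets is at most $1+s\Gamma(1+s\Gamma)^{j-2}\le(1+s\Gamma)^{j-1}$.

A recursive call needs to cover only those entries that its caller has to cover and whose lengths lie in the relevant interval. With this convention every entry is passed to at most one call at each depth. So there are at most $k|U||W|$ calls, each doing a polynomial amount of work.
\end{proof}

\section{Factorization of matrices with arbitrary entries}\label{sec:real}
With arbitrary entries the lengths can occupy a number of scales that is linear in $n$, and it is too expensive to use separate majorants for each scale. This section shows how different scales can share majorants. Put
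\[
\lambda=\lceil\log_2n\rceil,\qquad K=5k+2.
\]

\subsection{Preparatory results}
The first step is to collect the entries around centers. For $e=(u,v)$ and a center $o\in X$, write $\mu_e=\max\{\rho(u,o),\rho(v,o)\}$.

\begin{lemma}\label{lem:groups}
A set $D$ of entries of positive length can be partitioned in polynomial time into at most $9\lambda$ \emph{classes}, and each class into \emph{groups} with centers in $X$, so that:
\begin{enumerate}[label=(\alph*)]
\item $\mu_e\le3K^{8\lambda}\rho(u,v)$ for every $e=(u,v)\in D$, relative to the center of its group;
\item if one compatible subset is taken from each group of a given class, then their union is compatible.
\end{enumerate}
\end{lemma}
\begin{proof}
For $e=(u,v)\in D$ let $\ell_e=\rho(u,v)$ and $B_e(r)=\{x\in X:\rho(u,x)\le r\}$. Let $i\ge0$ be the least integer with
\[
|B_e(K^{i+1}\ell_e)|\le1.1\,|B_e(K^i\ell_e)|.
\]
Then $i\le\log_{1.1}n\le8\lambda$. Put $r_e=K^i\ell_e$ and $Y_e=B_e(r_e)$. Form the classes according to the value of $\lfloor\log_{1.1}|Y_e|\rfloor$. There are at most $9\lambda$ of them. For each class there is a number $m>0$ such that all its members satisfy
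\[
m\le|Y_e|<1.1\,m\qquad\text{and}\qquad|B_e(Kr_e)|<1.21\,m.
\]

For $e=(u,v)$ and $e'=(u',v')$ in one class, write $e\sim e'$ if
\[
\rho(u,u')\le(K-1)\max\{r_e,r_{e'}\}.
\]
If $e\sim e'$ and, say, $r_{e'}\le r_e$, then $Y_e\cup Y_{e'}\subseteq B_e(Kr_e)$. Hence $|Y_e\cap Y_{e'}|>0.79\,m$. Conversely, if $Y_e$ meets $Y_{e'}$, then $\rho(u,u')\le r_e+r_{e'}$ and so $e\sim e'$. If $e\sim e'\sim e''$, then $Y_e$ and $Y_{e''}$ each contain more than half of $Y_{e'}$, so they meet. Thus $\sim$ is an equivalence relation. Its equivalence classes are the groups.

As the center $o$ of a group, take the row of a member with smallest $r_e$. Every member $e=(u,v)$ then has $\rho(u,o)\le2r_e$ and $\rho(v,o)\le3r_e$, which proves (a).

Let $e=(u,v)$ and $e'=(u',v')$ lie in different groups of a class, with centers $o$ and $o'$, and let $r=\max\{r_e,r_{e'}\}$. Then
\[
\rho(u,v')\ge\rho(u,u')-\ell_{e'}>(K-2)r=5kr\ge k\big(\rho(u,o)+\rho(v',o')\big).
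\]
So (b) follows from Lemma~\ref{lem:distant}.
\end{proof}

For the rest of this subsection fix a center $o$, and normalize the matrix by
\[
\eta_{uv}=C_{uv}-g(u,o)-g(o,v).
\]
The matrices $\eta$ and $C$ have the same compatible sets. For a saturated factorization define the vectors
\[
\theta_u=z_u-z_o-g(u,o)\quad(u\in U),\qquad\theta_v=z_o-z_v-g(o,v)\quad(v\in W).
\]
By Lemma~\ref{lem:metric},
\begin{equation}\label{eqn:theta}
\min\theta_x=0,\qquad\max\theta_x=\rho(x,o),\qquad\eta_{uv}=\min(\theta_u+\theta_v).
\end{equation}
Majorant $w$ is tight at $(u,v)$ exactly when $\theta_u(w)+\theta_v(w)=\eta_{uv}$. Evaluating $\theta_u+\theta_v$ at a zero of $\theta_v$, and at a zero of $\theta_u$, gives
\begin{equation}\label{eqn:eta}
0\le\eta_{uv}\le\min\{\rho(u,o),\rho(v,o)\}.
\end{equation}
Attach to each entry $e$ the interval $I_e=[\eta_e,4\mu_e]$. The next lemma is the merging rule for sets at different scales around the same center.

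\begin{lemma}\label{lem:nested}
Let $D_1,\ldots,D_m$ be nonempty compatible sets. Suppose that $I_e$ lies entirely to the left of $I_{e'}$ whenever $e\in D_i$, $e'\in D_{i'}$ and $i<i'$. Then $\bigcup_iD_i$ can be split in polynomial time into two compatible sets.
\end{lemma}
\begin{proof}
Compute a finite majorant $(a^i,b^i)$ of $\eta$ that is tight on $D_i$. Move a constant from $a^i$ to $b^i$ so that $\min a^i=0$. Since $\eta\ge0$, this makes $b^i\ge0$ as well. Let $\tau_i=\min_{e\in D_i}\eta_e$. Put
\[
D_i'=\{(u,v)\in D_i: a^i_u\ge\tau_i/2\},\qquad D_i''=D_i\setminus D_i'.
\]
Every $(u,v)\in D_i''$ has $b^i_v\ge\tau_i/2$.

On the rows and columns of $D_i'$ use the functions $a^i-\tau_i/4$ and $b^i+\tau_i/4$. Both are at least $\tau_i/4\ge0$ there. Let $u$ be a row of $D_i'$ and $v$ a column of $D_{i'}'$. If $i<i'$, the sum of their values is at least $\tau_{i'}/4\ge\rho(u,o)$. If $i>i'$, it is at least $\tau_i/4\ge\rho(v,o)$. In both cases it is at least $\eta_{uv}$ by \eqref{eqn:eta}. Lemma~\ref{lem:glue} shows that $\bigcup_iD_i'$ is compatible. The same argument with $a^i+\tau_i/4$ and $b^i-\tau_i/4$ applies to $\bigcup_iD_i''$.
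\end{proof}

\begin{lemma}\label{lem:bundles}
A set of entries of positive length can be partitioned in polynomial time into at most $3\lambda$ \emph{layers}, and each layer into \emph{bundles}, with the following properties. The intervals $I_e$ of one bundle have a common point $\sigma>0$. For two bundles of one layer, all intervals of one of them lie entirely to the left of all intervals of the other.
\end{lemma}
\begin{proof}
Let $\sigma$ be a median of the right endpoints, all of which are positive. The intervals containing $\sigma$ form the only bundle of the first layer. At most half of the intervals lie entirely to the left of $\sigma$, and at most half entirely to the right. Treat these two families recursively, and let the layers correspond to the depths of the recursion. There are at most $\log_2(n^2)+1\le3\lambda$ layers.
\end{proof}

\subsection{Decomposition across scales}
One bundle may still contain rows at many different distances from $o$. Each distant row has no use for some majorant, but different rows may have no use for different ones. So the rank need not drop, and we induct on a finer quantity.

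\begin{definition}[Level]
Consider a factorization of $C$ with $j\le k$ majorants, together with sets $S_x\subseteq\{1,\ldots,j\}$ for $x\in X$, such that at every entry $(u,v)$ some majorant with index in $S_u\cap S_v$ is tight. The \emph{level} of $C$ is the minimum, over all such choices, of
\[
j+\max_{u\in U}|S_u|+\max_{v\in W}|S_v|.
\]
\end{definition}

The level lies between $3$ and $3k$, and it is invariant under transposition. It is attained by a saturated factorization, since saturation preserves tight entries. By Lemma~\ref{lem:scale}(a), the blocks of that lemma have smaller level than $C$.

\begin{lemma}\label{lem:far}
Let $o\in X$ and $\sigma>0$. Let $D$ be a set of entries $(u,v)$ with $\eta_{uv}\le\sigma$ and $\rho(u,o)\ge5\sigma$. In polynomial time one can find at most $6^k$ pairwise disjoint blocks $A\times B$ that cover $D$, and a partition of each $A$ into clusters, so that in each block:
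\begin{enumerate}[label=(\alph*)]
\item for every cluster $A'$, the block $A'\times B$ has smaller level than $C$;
\item there are at most $22^k$ exceptional clusters such that, for every nonempty union $A'$ of other clusters, the block $A'\times B$ has smaller level than $C$.
\end{enumerate}
The exceptional clusters are not computed.
\end{lemma}
\begin{proof}
Fix a saturated factorization and sets $S_x$ that attain the level of $C$.

Let $\bar\eta_{uv}=\min\{\eta_{uv},3\sigma\}$. By \eqref{eqn:theta}, column $v$ of $\bar\eta$ is a function of the truncated vector $\min\{\theta_v,3\sigma\}\in[0,3\sigma]^j$, and this function is $1$-Lipschitz in the maximum norm. The cube $[0,3\sigma]^j$ is a union of $6^j$ cubes of side $\sigma/2$. Hence a $(\sigma/2)$-clustering of the columns of $\bar\eta$ in the maximum norm has at most $6^k$ clusters.

For each such cluster $B$, let $A$ consist of the rows that have an entry of $D$ in a column of $B$, and discard $B$ if $A$ is empty. Since $B$ has diameter at most $\sigma$, we have $\bar\eta\le2\sigma$, and hence $\eta\le2\sigma$, on $A\times B$. As $\theta_v\ge0$, it follows that
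\begin{equation}\label{eqn:dead}
\text{if $u\in A$ and $\theta_u(w)>2\sigma$, then majorant $w$ is tight nowhere in $\{u\}\times B$.}
\end{equation}
Partition $A$ by a $\sigma$-clustering with respect to $\rho$.

(a) Let $u_0$ belong to a cluster $A'$, and choose $w$ with $\theta_{u_0}(w)=\rho(u_0,o)\ge5\sigma$. For $u\in A'$ the vector $\theta_u-\theta_{u_0}$ has norm $\rho(u,u_0)\le2\sigma$. It is nonnegative at a zero of $\theta_{u_0}$, so all its coordinates are at least $-2\sigma$. Therefore $\theta_u(w)\ge3\sigma$. By \eqref{eqn:dead}, majorant $w$ can be dropped on $A'\times B$.

(b) Call a row $u\in A$ exceptional if $\theta_u(w)\le2\sigma$ for all $w\in S_u$, and call a cluster exceptional if it contains such a row. For every other row, \eqref{eqn:dead} lets us delete an index from $S_u$ after restricting to the columns $B$. On a union of nonexceptional clusters this decreases $\max_u|S_u|$, and hence the level.

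It remains to count the exceptional clusters. Let $u$ and $u'$ be exceptional rows with $S_u=S_{u'}=S$. For \emph{every} column $v\in W$ we have
\[
\eta_{uv}=\min_{w\in S}\big(\theta_u(w)+\theta_v(w)\big),
\]
and likewise for $u'$. On $S$, both $\theta_u$ and $\theta_{u'}$ take values in $[0,2\sigma]$. Thus $|\eta_{uv}-\eta_{u'v}|\le2\sigma$ for all $v\in W$. The difference of these two rows of $\eta$ equals $\phi_u-\phi_{u'}$ up to a constant, so $\rho(u,u')\le4\sigma$. The representatives of all clusters containing an exceptional row with set $S$ therefore lie in one ball of radius $5\sigma$. By \eqref{eqn:packing} there are at most $11^k$ of them. There are at most $2^k$ choices of $S$.
\end{proof}

\subsection{Computation for arbitrary matrices}
The algorithm isolates the exceptional clusters by repeated halving. Define
\[
\beta=2\cdot6^k(22^k\lambda+1)+16K\lambda\Gamma,\qquad Q=1+54\lambda^2\beta,\qquad F(k,n)=2^kQ^{3k}.
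\]
Then $Q=k^{O(k)}\lambda^3$ and $F(k,n)=k^{O(k^2)}(\log n)^{9k}$. The parameters $k$ and $n$ stay fixed during the recursion.

\begin{algorithm}[$\textsc{Cover}(C,D,h)$]\label{alg:cover}
The input is a finite matrix $C$, a nonempty set $D$ of its entries, and an integer $h\ge0$. The output is either failure or a list of subsets of $D$ whose union is $D$. To \emph{try} a block $N$ means to call $\textsc{Cover}$ on the submatrix $N$, with parameter $h-1$ and with those entries of $N$ that are being handled in the current step. Blocks without such entries are skipped.
\begin{enumerate}
\item If $h=0$, fail. Otherwise compute $g$ and $\rho$ for $C$. Put the entries of $D$ of length zero into one set.
\item Divide the remaining entries into classes and groups by Lemma~\ref{lem:groups}. Using its center $o$, divide each group into layers and bundles by Lemma~\ref{lem:bundles}.
\item Treat each bundle, with common point $\sigma$, in three parts.
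\begin{enumerate}[label=(\alph*)]
\item Apply Lemma~\ref{lem:far} to the entries with $\rho(u,o)\ge5\sigma$, and try each block $A\times B$. Whenever a try fails, split its set of clusters into two halves and try both. If a single cluster fails, then fail.
\item Do the same, with rows and columns exchanged, for the remaining entries with $\rho(v,o)\ge5\sigma$.
\item Divide the other entries by length into intervals $[\ell,2\ell)$, where $\ell=2^i\sigma/(12K^{8\lambda})$ and $i=0,1,\ldots$ Apply Lemma~\ref{lem:scale} to each interval and try every block. If a try fails, then fail. Merge the lists of the blocks with the same interval and color.
\end{enumerate}
The list of the bundle is the concatenation of the lists obtained in (a)--(c).
\item In each layer, merge the lists of the bundles, and split every resulting set in two by Lemma~\ref{lem:nested}. Concatenate over the layers of a group.
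\item In each class, merge the lists of the groups. Concatenate over the classes and add the set from step 1. Fail if there are more than $Q^h$ sets, and otherwise return the list.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:cover}
If $\textsc{Cover}(C,D,h)$ does not fail, it returns at most $Q^h$ compatible sets whose union is $D$. It does not fail if the level of $C$ is at most $h$.
\end{lemma}
\begin{proof}
An entry $e$ of a bundle satisfies $\eta_e\le\sigma\le4\mu_e$. So Lemma~\ref{lem:far} applies in steps 3(a) and 3(b). In step 3(c) we have $\sigma/4\le\mu_e<5\sigma$. By Lemma~\ref{lem:groups}(a) and the triangle inequality, the length of $e$ lies in $[\sigma/(12K^{8\lambda}),10\sigma)$. Hence this step uses at most $\lceil\log_2(120K^{8\lambda})\rceil\le16K\lambda$ intervals, and every entry of $D$ is handled.

We prove both claims by induction on $h$. They hold for $h=0$, since the level is positive. For $h>0$, successful tries return compatible sets. Compatibility is preserved in steps 3(c), 4 and 5 by Lemmas~\ref{lem:scale}(b), \ref{lem:nested} and~\ref{lem:groups}(b), respectively. This gives the first claim.

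Now let $C$ have level at most $h$. Every try on a block of smaller level succeeds. This covers all tries in step 3(c). It also covers the single clusters in steps 3(a) and 3(b), by Lemma~\ref{lem:far}(a). So the algorithm can fail only by producing too many sets.

Consider the tree of halvings for one block $A\times B$. It has depth at most $\lambda$. By Lemma~\ref{lem:far}(b), a failing node contains an exceptional cluster, so at most $22^k$ nodes fail at each depth. The successful nodes are the leaves, and there are at most $22^k\lambda+1$ of them. Each returns at most $Q^{h-1}$ sets. Step 3(c) contributes at most $16K\lambda\Gamma Q^{h-1}$ sets. Thus a bundle receives at most $\beta Q^{h-1}$ sets.

A layer receives at most twice that number, and a group has at most $3\lambda$ layers. Merging groups does not lengthen the list, and there are at most $9\lambda$ classes. The total is at most $1+54\lambda^2\beta Q^{h-1}\le Q^h$.
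\end{proof}

\begin{theorem}\label{thm:main}
Let $C$ be a matrix over $\real\cup\{+\infty\}$ with $n$ rows and columns in total, and let $k\ge2$. A deterministic algorithm either computes a factorization of $C$ of size at most
\[
F(k,n)=k^{O(k^2)}(\log n)^{9k},
\]
or correctly reports that $\rank C>k$. It uses $k^{O(k)}n^{O(1)}$ arithmetic operations and comparisons. For rational input, all numbers involved have polynomial encoding length.
\end{theorem}
\begin{proof}
We may assume $k\le n$. Suppose that $\rank C\le k$. Split the finite entries into blocks by Lemma~\ref{lem:finite}. Run Algorithm~\ref{alg:cover} on each block, with all its entries and $h=3k$. By Lemma~\ref{lem:cover} this yields at most $2^kQ^{3k}$ compatible sets. Compute a majorant for each nonempty one.

In one call, an entry of $D$ takes part in at most $\lambda+1$ tries: one in step 3(c), or those along one branch of a tree of halvings. The recursion has depth at most $3k$. So the number of calls is $O(n^2(\lambda+1)^{3k})$, which is at most $k^{O(k)}n^3$. The sets in a list are disjoint and empty sets can be discarded, so each call needs $n^{O(1)}$ operations apart from its tries. Every call receives a submatrix of the input, so encoding lengths do not accumulate.

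On an arbitrary input, run the same procedure within the same time bound and check its output. If it has not produced a valid factorization of size at most $F(k,n)$, then $\rank C>k$.
\end{proof}

\begin{remark}\label{rmk:boxes}
Any improvement of Theorem~\ref{thm:main} applies also to coloring intersection graphs of boxes. Given boxes $\prod_{t=1}^p[l_{it},r_{it}]$ with integer endpoints, put $C_{ii}=0$ and
\[
C_{ij}=\min_t\,\min\{1,\;r_{it}-l_{jt}+1,\;r_{jt}-l_{it}+1\}\qquad(i\ne j).
\]
Then $C_{ij}=1$ if the boxes meet, and $C_{ij}\le0$ otherwise. The $2p+1$ terms are majorants that cover all off-diagonal entries. A set of diagonal entries is compatible exactly when its boxes are pairwise disjoint. So if the graph has chromatic number $\chi$, then $\rank C\le\chi+2p+1$, and a factorization of size $r$ yields an $r$-coloring.
\end{remark}

\section{Decoupling of precedence relation systems}\label{sec:consequences}

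\subsection{Interfaces, hub sets and treewidth}
A \emph{layout} of $V$ is a tree of maximum degree three whose leaves are the elements of $V$. Each edge of a layout partitions $V$ into two parts.

\begin{theorem}\label{thm:systems}
Let $G$ be a feasible precedence relation system on $n$ variables, let $k\ge2$ and let $F=F(k,n)$. Each of the following takes $k^{O(k)}n^{O(1)}$ arithmetic operations.
\begin{enumerate}[label=(\alph*)]
\item If a given partition $V=L\cup R$ has an interface of size at most $k$ in some extension, one can find an extension with an interface of size at most $2F$.
\item If some extension has a hub set of size at most $k$, one can find an extension with a hub set of size at most $2\lambda F$ and with at most $2\lambda Fn$ relations.
\item If a layout is given in which every partition has an interface of size at most $k$, possibly in different extensions, one can find one extension with treewidth $O(F\log n)$ and with $O(Fn\log n)$ relations.
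\end{enumerate}
\end{theorem}
\begin{proof}
Compute $d$ and start from the system of all relations $x_u-x_v\le d_{uv}$, $u\ne v$. To \emph{replace} $d[L,R]$ means to factor it by Theorem~\ref{thm:main} and to substitute the system of Lemma~\ref{lem:translate}(b), with fresh dummy variables, for the relations in $L\times R$. Any number of replacements yields an extension of $G$.

(a) By Lemma~\ref{lem:translate}(a), both $d[L,R]$ and $d[R,L]$ have rank at most $k$. Replace both. The dummy variables form an interface.

(b) A hub set meets every path with at least one edge. So $\rank d[L,R]\le k$ for all disjoint $L$ and $R$. Label the variables by distinct strings of $\lambda$ bits. Each bit position defines a partition $L\cup R$, and we replace $d[L,R]$ and $d[R,L]$ for each of them. Every ordered pair of distinct variables lies in one of these $2\lambda$ submatrices. So every remaining relation contains a dummy variable, and each dummy variable occurs in at most $n$ relations.

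(c) For every set $S$ of at least two leaves, some edge of the layout splits $S$ into parts $L$ and $R$ of size at most $2|S|/3$. By Lemma~\ref{lem:translate}(a), $d[L,R]$ and $d[R,L]$ have rank at most $k$. Starting with $S=V$, replace these two matrices and continue with $L$ and with $R$. The recursion tree has depth $O(\log n)$.

Give each node of this tree the bag of all dummy variables created at the node or at its ancestors, and add to each leaf its original variable. These bags form a tree decomposition of width $O(F\log n)$. Each original variable occurs in $O(F\log n)$ relations.
\end{proof}

\begin{remark}\label{rmk:layout}
A layout as in (c) exists if some extension has treewidth at most $k-1$, and in particular if some extension has a feedback vertex set of size at most $k-2$. To obtain it, attach each original variable as a leaf to a bag containing it, reduce degrees by duplicating bags, and prune the other leaves. We do not know how to find such a layout efficiently from $G$ alone. Part (b) needs no layout.
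\end{remark}

\subsection{Further consequences}

\begin{corollary}\label{cor:embedding}
Suppose that an $n$-point metric $\delta$ embeds isometrically into a normed space whose unit ball is a polytope with at most $k$ facets. From $\delta$ and $k$ alone one can compute, in $k^{O(k)}n^{O(1)}$ operations, an isometric embedding into $\ell_\infty^r$ with $r\le F(k,2n)$. This applies to subsets of $\ell_\infty^p$ with $k=2p$.
\end{corollary}
\begin{proof}
The norm is a maximum of $k$ linear forms, so $C=-\delta$ has rank at most $k$. Factor it by Theorem~\ref{thm:main}. For each majorant $(a,b)$, taken finite, use the coordinate $f(x)=\min_v(\delta(x,v)+b_v)$. It is $1$-Lipschitz, and it satisfies $f(u)\ge-a_u$ and $f(v)\le b_v$. If the majorant is tight at $(u,v)$, then $f(u)-f(v)\ge\delta(u,v)$. So every distance is attained in some coordinate.
\end{proof}

\begin{corollary}\label{cor:tsp}
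Fix $k$. The minimum-cost directed traveling salesman problem on $n$ cities can be solved exactly in $\exp((\log n)^{O(k)})$ operations if the cost matrix agrees off the diagonal with a matrix of rank at most $k$. No factorization has to be supplied.
\end{corollary}
\begin{proof}
As in the proof of Theorem~\ref{thm:systems}(b), compute a representation \eqref{eqn:fact} of the costs for $u\ne v$, with $r\le2\lambda F(k,n)$. The rest adapts the method of \cite{BJWW}.

Choose for each city $u$ an entering index $s(u)$ and a leaving index $t(u)$, at total cost $\sum_u(b^{s(u)}_u+a^{t(u)}_u)$. Suppose that the arcs $s(u)\to t(u)$ form a connected Eulerian multigraph on the indices that are used. An Euler circuit then orders the cities into a tour of no greater cost. Conversely, every tour arises in this way with equal cost.

Enumerate the degrees of the indices, and also at most $r-1$ cities together with arcs for them that form a spanning tree on the used indices. There are $(nr)^{O(r)}$ choices. For each choice, the best remaining values of $s$ and of $t$ are found by solving two transportation problems.
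\end{proof}

\section{Conclusions}\label{sec:conclusion}
With dummy variables, the simplification of weighted precedence relation systems contains min-plus matrix factorization, and it is NP-hard already for a fixed number of separating variables. For every such fixed number, a polylogarithmic number can nevertheless be found in polynomial time, with no change in the solution set and no restriction on the weights.

Two questions remain open. The first is whether the logarithmic factors in Theorem~\ref{thm:main} are necessary. We prove no lower bound of this kind, and by Remark~\ref{rmk:boxes} a bound depending only on $k$ would color $\chi$-colorable box graphs of fixed dimension with a number of colors depending only on $\chi$. The second is whether the layout in Theorem~\ref{thm:systems}(c) can be found efficiently. By Remark~\ref{rmk:layout}, this would give an extension of polylogarithmic treewidth whenever some extension has a feedback vertex set of fixed size.

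\begin{thebibliography}{99}

\bibitem{AH}
M.~A. Abam and S.~Har-Peled, ``New constructions of SSPDs and their applications,'' \emph{Computational Geometry}, vol.~45, 2012.

\bibitem{AGU}
A.~V. Aho, M.~R. Garey, and J.~D. Ullman, ``The transitive reduction of a directed graph,'' \emph{SIAM Journal on Computing}, vol.~1, 1972.

\bibitem{Awerbuch}
B.~Awerbuch, ``Complexity of network synchronization,'' \emph{Journal of the ACM}, vol.~32, 1985.

\bibitem{BJWW}
A.~Barvinok, D.~S. Johnson, G.~J. Woeginger, and R.~Woodroofe, ``The maximum traveling salesman problem under polyhedral norms,'' in \emph{Proc. IPCO}, 1998.

\bibitem{CK}
P.~B. Callahan and S.~R. Kosaraju, ``A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields,'' \emph{Journal of the ACM}, vol.~42, 1995.

\bibitem{CHHK}
P.~Chalermsook, S.~Heydrich, E.~Holm, and A.~Karrenbauer, ``Nearly tight approximability results for minimum biclique cover and partition,'' in \emph{Proc. ESA}, 2014.

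\bibitem{CGQ}
G.~Cohen, S.~Gaubert, and J.-P. Quadrat, ``Duality and separation theorems in idempotent semimodules,'' \emph{Linear Algebra and its Applications}, vol.~379, 2004.

\bibitem{DSS}
M.~Develin, F.~Santos, and B.~Sturmfels, ``On the rank of a tropical matrix,'' in \emph{Combinatorial and Computational Geometry}, MSRI Publications, vol.~52, 2005.

\bibitem{DS}
M.~Develin and B.~Sturmfels, ``Tropical convexity,'' \emph{Documenta Mathematica}, vol.~9, 2004.

\bibitem{Edmonds}
J.~Edmonds, ``Embedding into $\ell_\infty^2$ is easy, embedding into $\ell_\infty^3$ is NP-complete,'' \emph{Discrete \& Computational Geometry}, vol.~39, 2008.

\bibitem{HK}
C.~Hollings and M.~Kambites, ``Tropical matrix duality and Green's $\mathcal D$ relation,'' \emph{Journal of the London Mathematical Society}, vol.~86, 2012.

\bibitem{KM}
S.~Karaev and P.~Miettinen, ``Algorithms for approximate subtropical matrix factorization,'' \emph{Data Mining and Knowledge Discovery}, vol.~33, 2019.

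\bibitem{Neiman}
O.~Neiman, ``Low dimensional embeddings of doubling metrics,'' \emph{Theory of Computing Systems}, vol.~58, 2016.

\bibitem{Shitov}
Y.~Shitov, ``The complexity of tropical matrix factorization,'' \emph{Advances in Mathematics}, vol.~254, 2014.

\bibitem{Sou}
K.~C. Sou, ``Minimum equivalent precedence relation systems,'' arXiv:1503.04753, 2015.

\end{thebibliography}

\end{document}
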